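# A Near-Optimal $d_\sigma$-Private Shuffler for Every Group Assignment

Claude

*Autonomous unpublished manuscript*

## Abstract

$d_\sigma$-privacy, introduced by Meehan, Roy Chowdhury, Chaudhuri and Jha, requires a shuffler to hide the order of reports within each of $n$ overlapping groups. Their Mallows mechanism meets this requirement, but on a square grid it scatters reports about as far as a uniform shuffle does. We give a polynomial-time mechanism with the same guarantee that is nearly optimal on every instance. For any groups and any distance between data owners, it moves reports at most a polylogarithmic factor farther than the best shuffler with the same privacy. The proof shows that every private shuffler, however correlated its choices, is controlled by a single metric that a linear program can search for. On grids we determine the optimal displacement up to a constant factor.

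## 1 Introduction

Local differential privacy (LDP) protects each report in isolation. If reports stay attached to their senders, an adversary can still infer one person's value from the reports of people close to her. Meehan et al. [MRCJ22] answered this threat with $d_\sigma$-privacy, under which a trusted shuffler hides the order of the reports within each data owner's group. Hiding order means moving reports, and a report that moves far says little about the place where it lands. Here is an example.

> **Problem.** A city has one household at each point of a $\sqrt n\times\sqrt n$ grid. An analyst wants a map of infection rates. Each household wants its report mixed with those of the eight households around it.

> **Strategy 1.** List the households in a reference order and perturb the list by a Mallows permutation.

> **Strategy 2.** Give each report a noisy address. Then reassign reports to households by a matching that sees only the noisy addresses.

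**Strategy 1** is the mechanism of [MRCJ22]. Their main theorem (Thm. 4.3 there) makes it private by calibrating it to the *width* of the groups in the list. Every list of this city has width $\Omega(\sqrt n)$. We show that a typical report then crosses a constant fraction of the city.

**Strategy 2** achieves the same privacy while moving a typical report $O(1)$ blocks. A grid, however, has an obvious notion of a noisy address, and a social network with groups of very different sizes does not. A shuffler that coordinates all reports might also do much better than independent noise. So we ask: ***can one efficiently construct, for every group assignment, a private shuffler that is almost as accurate as any other?***

We show that one can, provided the metric in which noise is added is itself optimized. Our contributions are the following.

- **Near-optimal mechanism.** Our mechanism keeps all reports within $O(\log^4 n\,\log(n/\delta))$ times the best radius achievable with the same privacy and the same small failure probability $\delta$ (Thm. 4.3). The width plays no role. For the Mallows mechanism this ratio can be nearly linear in $n$ (Thm. 5.1).
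- **Lower bound for all shufflers.** The slot distributions of every private shuffler are controlled by a pseudometric of low sensitivity (Thm. 4.1). This is the main technical result.
- **Tight rate on grids.** In dimension $D$, with groups of radius $r$ and privacy parameter $\alpha\le r^D$, the optimal displacement is $\Theta(r^{D+1}/\alpha)$, capped by the side of the grid (Thm. 5.2).

## 2 Related Work

The closest work is [MRCJ22]. We know of no later improvement to its mechanism for general overlapping groups, and of no earlier optimality result for $d_\sigma$-privacy.

Work on the shuffle model studies uniform shuffling, both for amplification [CSUZZ19, FMT21] and for re-identification risk [SCW25]. Group shuffling [AC21] requires disjoint groups.

Perturbing and then reordering is an old idea. Ghazi et al. [GKMNZ23] obtain an imperfect shuffler by sorting Laplace-perturbed sending times, and reverse mapping [DM15] turns noisy values into a permutation by ranking them. Our noisy addresses come from the exponential mechanism [MT07], as used in metric privacy [CABP13]. Linear programs for optimal single-user mechanisms appear in [BCP14], and matching under metric privacy is studied in [HNR26]. In metric privacy the metric is given. Here it must be chosen, and the result must compete with all private distributions on permutations.

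Approximating the best mechanism on every instance follows the approach of Hardt and Talwar [HT10] to linear queries. Our Lemma 1 and our grid lower bound are packing arguments in their sense. Lemma 3 adapts the local-divergence method from load balancing [RSW98, SS12], with entropy replacing the quadratic potential. Lemma 4 uses classical dyadic chaining.

## 3 Background

**Notations.** There are $n\ge2$ data owners, and $\mathbf y\in\mathcal Y^n$ is the sequence of their LDP reports. Permutations in $\mathrm S_n$ compose as functions. We write $\mathrm{TV}$ for total variation distance and $a_+=\max(a,0)$.

### 3.1 $d_\sigma$-privacy

A group assignment is a family $\mathcal G=\{G_1,\dots,G_n\}$ of nonempty subsets of $[n]$. A *move* is a permutation that fixes everything outside one group.

**Definition 3.1** ([MRCJ22]). A mechanism $\mathcal A$ is $(\alpha,\mathcal G)$-$d_\sigma$ private if, for all inputs $\mathbf y$, moves $\tau$ and events $O$,
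$$\Pr[\mathcal A(\mathbf y)\in O]\le e^\alpha\Pr[\mathcal A(\mathbf y\circ\tau)\in O].$$

A *shuffler* is a distribution $\mu$ on $\mathrm S_n$. It draws $\pi\sim\mu$ and publishes $y_j$ in slot $\pi(j)$. We call it *$(\alpha,\mathcal G)$-private* if
$$\mu(\pi)\le e^\alpha\mu(\pi\tau)\qquad\text{for all }\pi\text{ and all moves }\tau.\tag{1}$$
This is equivalent to satisfying Def. 3.1 for every report domain $\mathcal Y$ (App. A.1).

The utility notion of [MRCJ22] is preservation. A shuffler is *$(\eta,\delta)$-preserving* for $S\subseteq[n]$ if $|\pi(S)\cap S|\ge\eta|S|$ with probability at least $1-\delta$.

### 3.2 Mallows Mechanism

Relabel the owners by their ranks in a reference order. The width $\omega$ is the largest difference in rank between two members of a group. With Kendall's distance, the mechanism of [MRCJ22] is $\mu(\pi)\propto e^{-\theta\,\mathrm{inv}(\pi)}$, where $\mathrm{inv}$ counts inversions. Their theorem gives $(\alpha,\mathcal G)$-$d_\sigma$ privacy when
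$$\alpha=\theta\cdot\omega(\omega+1)/2.\tag{2}$$
Minimizing the width is NP-hard, and they choose the order heuristically.

## 4 Order Privacy and Optimal Shuffling

We first describe what privacy forces on any shuffler, and then give a mechanism that nearly meets this limit.

### 4.1 Problem Setting

We are given $\mathcal G$, a parameter $\alpha>0$, and a public pseudometric $d$ on $[n]$, such as distance between homes or in a social graph. No relation between $d$ and $\mathcal G$ is assumed. Let $k$ be the largest size of a group and $R$ the largest $d$-diameter of a group.

**Definition 4.1** (Displacement). The total displacement of $\pi$ is $\mathrm{tot}(\pi)=\sum_j d(j,\pi(j))$. The radius $\mathrm{rad}_\delta(\mu)$ is the least $s$ such that
$$\Pr_{\pi\sim\mu}\big[d(j,\pi(j))\le s\text{ for all }j\big]\ge1-\delta .$$

The radius is the resolution left to the analyst. Within radius $s$, the bag of reports in a region is wrong only through owners within distance $s$ of the other side of its boundary.

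### 4.2 Definition of Metric Sensitivity

**Key Insight.** A move changes the addresses of many reports at once. Its privacy cost should be the total distance it moves them, in a metric of our choosing.

**Definition 4.2** (Metric sensitivity). For a pseudometric $\rho$ on $[n]$,
$$\Delta(\rho)=\max_{\text{moves }\tau}\ \sum_j\rho(j,\tau(j)).$$

For example, $\Delta(d)\le kR$.

### 4.3 Privacy Implications

For a shuffler $\mu$, let $P_j$ be the distribution of the slot $\pi(j)$.

**Theorem 4.1.** *There is an absolute constant $C_0$ such that, for every $(\alpha,\mathcal G)$-private shuffler, some pseudometric $\rho$ satisfies*
$$\Delta(\rho)\le C_0\,\alpha\ln^4n\qquad\text{and}\qquad \mathrm{TV}(P_i,P_j)\le\rho(i,j)+\tfrac1{10}\quad\text{for all }i,j .$$

App. A.2 contains the proof.

**Discussion.** Applying (1) to a transposition gives $\mathrm{TV}(P_i,P_j)\le\alpha$ for two members of a group. Thm. 4.1 says that the members must essentially *share* this budget, since the average of $\rho$ over pairs in a group $G$ is at most $\Delta(\rho)/|G|$. Because $\rho$ obeys the triangle inequality, the term $1/10$ is paid only once along a chain of groups, however long the chain is.

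### 4.4 Near-optimal $d_\sigma$-private Shuffling Mechanism

> **Algorithm 1: Perturb and match**
>
> **Input:** pseudometric $\rho$, parameter $\theta>0$, cost function $w:[n]^2\to\mathbb R$.
>
> 1. Draw independent tags $X_j\in[n]$ with $\Pr[X_j=x]\propto e^{-\theta\rho(j,x)}$.
> 2. Find $\pi\in\mathrm S_n$ minimizing $\sum_j w(X_j,\pi(j))$, by giving the tags in uniformly random order to a fixed assignment solver.
> 3. Publish $y_j$ in slot $\pi(j)$.

**Theorem 4.2.** *Alg. 1 is $(\alpha,\mathcal G)$-$d_\sigma$ private with $\alpha=2\theta\,\Delta(\rho)$* (proof in App. A.3).

> **Algorithm 2: Optimized shuffler**
>
> **Input:** $\mathcal G$, $d$, $\alpha$, failure probability $\delta\in(0,1)$, objective $p\in\{1,\infty\}$.
>
> 1. Set $\theta=\lceil10\ln(n^2/\delta)\rceil$.
> 2. Minimize $\|c\|_p$ over $c\in\mathbb R_{\ge0}^n$ and pseudometrics $\rho$, subject to
> $$\Delta(\rho)\le\frac{\alpha}{2\theta},\qquad c_i+c_j\ge d(i,j)\big(1-\rho(i,j)\big)\quad\text{for all }i,j.\tag{3}$$
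> 3. Run Alg. 1 with $\rho$, $\theta$ and $w(x,j)=\mathbf 1[\rho(x,j)>1/10]$.

**Algorithm Description.** The variable $c_j$ is a displacement allowance for owner $j$. The second constraint makes $\rho$ separate any two owners who are much farther apart than their allowances. Step 2 is a linear program of polynomial size. We write $\mu_p$ for the resulting shuffler. The following is our main result.

**Theorem 4.3.** *Alg. 2 runs in polynomial time and is $(\alpha,\mathcal G)$-$d_\sigma$ private. There is $q=O(\log^4n\,\log(n/\delta))$, depending only on $n$ and $\delta$, for which the following hold.*

*(a) If some $(\alpha,\mathcal G)$-private shuffler keeps each individual report within distance $s$ with probability at least $3/4$, then $\mathrm{rad}_\delta(\mu_\infty)\le\frac54q(2s+R)$. If $\delta\le e^{-\alpha}/4$, then*
$$\mathrm{rad}_\delta(\mu_\infty)\le5q\cdot\mathrm{rad}_\delta(\mu)\qquad\text{for every }(\alpha,\mathcal G)\text{-private }\mu .$$

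*(b) Whatever the width,*
$$\mathrm{rad}_\delta(\mu_\infty)\le\frac{7\Delta(d)}{\alpha}\ln\frac{n^2}\delta\le\frac{7kR}{\alpha}\ln\frac{n^2}\delta .$$

*(c) For every $(\alpha/q,\mathcal G)$-private $\mu$, a sample $\pi\sim\mu_1$ satisfies $\mathrm{tot}(\pi)\le3\,\mathbb E_\mu[\mathrm{tot}]$ with probability at least $1-\delta$.*

Part (c) also gives near-optimality for preservation.

**Corollary 4.4.** *Let $d(i,j)$ be $1$ if exactly one of $i,j$ lies in $S$, and $0$ otherwise. If some $(\alpha/q,\mathcal G)$-private shuffler is $(1-\beta,\delta')$-preserving for $S$, then $\mu_1$ is $(1-3(\beta+\delta'),\delta)$-preserving for $S$.*

Both are proved in App. A.4.

**Note.** The parameter $\delta$ concerns utility only. Privacy is exactly Def. 3.1, so the guarantees against inference attacks that [MRCJ22] derive from it carry over. As for the Mallows mechanism, we assume exact sampling from explicit finite distributions. When $|\mathcal Y|\ge n$, our comparisons also cover mechanisms that look at the reports before reordering them (App. A.1). We do not claim optimality against mechanisms that are private only for a particular small domain.

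## 5 Evaluation

Our evaluation is analytical and addresses two questions.

**Q1.** How large is the gain over the Mallows mechanism?

**Q2.** Can the logarithmic factors be removed on natural instances?

We use two instances with threshold groups $G_i=\{j:d(i,j)\le r\}$, as in [MRCJ22].

- *Grid.* The owners are the $n=m^D$ points of $[m]^D$, $d$ is the $\ell_\infty$ distance, and $r\in\{1,\dots,m\}$.
- *Road.* Owner $j$ lives at the point $\max(j,\lceil\sqrt n\,\rceil)$ of the real line, and $r=1$. This is a town at the end of a long road.

**Q1.** The gain is polynomial in $n$, even against the best reference order.

**Theorem 5.1.** *Fix $\alpha$, $r$ and $D\ge2$, let $n\to\infty$, and take any reference order. Under calibration (2), the Mallows mechanism moves each report, with probability at least $1/2$, by $\Omega(n)$ on Road and by $\Omega(m)$ on Grid. On Grid, every $\theta\ge0$ for which it is $(\alpha,\mathcal G)$-private still gives $\Omega(m^{1-1/D})$. On both instances, $\mathrm{rad}_\delta(\mu_\infty)=O(\log(n/\delta))$.*

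**Q2.** On grids, Alg. 1 is optimal up to a constant.

**Theorem 5.2.** *On Grid with $0<\alpha\le r^D$, the minimum of $\mathbb E_\mu[\mathrm{tot}]/n$ over all $(\alpha,\mathcal G)$-private shufflers is*
$$\Theta\big(\min\{m,\ r^{D+1}/\alpha\}\big),$$
*with constants depending only on $D$. Alg. 1 attains this order when $\rho$ and $w$ are the $\ell_1$ distance.*

See Apps. A.5 and A.6 for the proofs.

## 6 Conclusion

Independent noise in an optimized metric, followed by a matching, is a nearly optimal $d_\sigma$-private shuffler on every instance. We do not know the best power of $\log n$ in Thm. 4.1. Any improvement there would sharpen Thm. 4.3 without changing the algorithm.

## A Appendix

### A.1 Basic Properties of Private Shufflers

Applying $\pi$ to $\mathbf y$ and applying $\pi\tau$ to $\mathbf y\circ\tau$ give the same output $\mathbf y\circ\pi^{-1}$. Summing (1) over all $\pi$ with output in $O$ therefore gives Def. 3.1.

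Conversely, let $|\mathcal Y|\ge n$, and let $\mathcal A$ satisfy Def. 3.1 and reorder its input, possibly in a data-dependent way. For $\mathbf y$ with distinct entries, let $\mu_{\mathbf y}$ be the law of the permutation applied. The output determines that permutation, so $\mu_{\mathbf y}(\pi)\le e^\alpha\mu_{\mathbf y\circ\tau}(\pi\tau)$. The average of $\mu_{\mathbf y}$ over all orderings of $n$ fixed distinct values thus satisfies (1). It inherits any bound on displacement, in probability or in expectation, that $\mathcal A$ has on all inputs.

We record two more facts. If $i$ and $j$ share a group, then (1) for their transposition gives
$$P_i\ge e^{-\alpha}P_j,\qquad \mathrm{TV}(P_i,P_j)\le1-e^{-\alpha}\le\alpha.\tag{4}$$
For any shuffler, put $\bar d_j=\mathbb E\,d(j,\pi(j))$. For all $i,j$,
$$\bar d_i+\bar d_j\ge\sum_x\min\{P_i(x),P_j(x)\}\big(d(i,x)+d(j,x)\big)\ge d(i,j)\big(1-\mathrm{TV}(P_i,P_j)\big).\tag{5}$$

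### A.2 Proof of Thm. 4.1

Fix an $(\alpha,\mathcal G)$-private $\mu$. In this subsection $\sigma$ denotes a product of moves, and $|\sigma|$ is the least number of moves needed. By (1), $\mu(\pi\sigma)\le e^{\alpha|\sigma|}\mu(\pi)$.

Let $\mathrm{Hel}(i,j)=\|\sqrt{P_i}-\sqrt{P_j}\|_2$. We use the standard inequalities
$$\mathrm{TV}(P,Q)\le\|\sqrt P-\sqrt Q\|_2,\qquad \|\sqrt P-\sqrt Q\|_2^2\le\mathrm{KL}(P\|Q),\qquad \|P-Q\|_1^2\le2\,\mathrm{KL}(P\|Q).$$

Lemmas 1 and 2 show that a few moves cannot carry many reports far in the distance $\mathrm{Hel}$. Lemmas 3 and 4 extend this to fractional combinations of moves and dualize it.

**Lemma 1** (Transport). *Let $U,V\subseteq[n]$ satisfy $\mathrm{Hel}(i,j)\ge\beta>0$ for all $i\in U$ and $j\in V$. Then $|\sigma(U)\cap V|\le16\alpha|\sigma|/\beta^2$.*

*Proof.* Write $\sigma=\tau_\ell\cdots\tau_1$, where $\ell=|\sigma|$ and $\tau_t$ is supported in the group $H_t$. Place token $j$ at position $j$. Color it red if $j\in U$, blue if $j\in V$, and gray otherwise. For $t=1,\dots,\ell$, do the following.

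1. While $H_t$ contains a red and a blue token, pair two such tokens and recolor both gray.
2. If $H_t$ still contains a red token, set $\tau'_t=\tau_t$. Otherwise set $\tau'_t=\mathrm{id}$. Move the tokens by $\tau_t'$.

By induction, a token $j$ that is still red after step $t$ is at $\tau_t\cdots\tau_1(j)$, and a token that is still blue has never moved. Suppose $j\in U$ and $\sigma(j)\in V$. Then tokens $j$ and $\sigma(j)$ cannot both end unpaired, since they would occupy the same position. So the set $\mathcal M$ of pairs formed satisfies $2|\mathcal M|\ge|\sigma(U)\cap V|$.

For $\xi\in\{0,1\}^{\mathcal M}$, let $s_\xi$ be the product of the disjoint transpositions $(a\ b)$ over the pairs with $\xi_{ab}=1$. We claim $|s_\xi|\le2\ell$. Let $\sigma'_t=\tau'_t\cdots\tau'_1$, and let $s_t$ be the part of $s_\xi$ coming from pairs formed at step $t$. Those tokens lie in $H_t$ at that step, so $\sigma'_{t-1}s_t(\sigma'_{t-1})^{-1}$ is supported in $H_t$. Hence $\sigma'_ts_t(\sigma'_{t-1})^{-1}$ is a move. The product of these moves telescopes to $\sigma'_\ell s_\xi$, and $|\sigma'_\ell|\le\ell$. This proves the claim.

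Now draw $\xi$ uniformly and $\pi\sim\mu$ independently, and set $\Pi=\pi s_\xi$. The mutual information satisfies
$$I(\xi;\Pi)\le\max_\xi\mathrm{KL}\big(\mathrm{law}(\pi s_\xi)\,\|\,\mu\big)\le2\alpha\ell .$$
The bits of $\xi$ are independent, so $I(\xi;\Pi)\ge\sum_{ab\in\mathcal M}I(\xi_{ab};\Pi(a))$. The law of $\Pi(a)$ is $P_a$ if $\xi_{ab}=0$ and $P_b$ otherwise. With $Q=(P_a+P_b)/2$,
$$I(\xi_{ab};\Pi(a))\ge\tfrac12\|\sqrt{P_a}-\sqrt Q\|_2^2+\tfrac12\|\sqrt{P_b}-\sqrt Q\|_2^2\ge\beta^2/4 .$$
Thus $|\mathcal M|\le8\alpha\ell/\beta^2$. ∎

**Lemma 2.** *Let $f:[n]\to\mathbb R$ satisfy $|f(i)-f(j)|\le\Lambda\,\mathrm{Hel}(i,j)$ for all $i,j$. Then, with $B=2^{10}\alpha\Lambda^2$,*
$$\sum_j\big(|f(\sigma(j))-f(j)|-\lambda\big)_+\le B|\sigma|/\lambda\qquad\text{for all }\sigma\text{ and all }\lambda>0.\tag{6}$$

*Proof.* We may assume $\Lambda>0$. Fix $u>0$. Cut the real line into half-open cells of length $u/2$, and give the endpoints independent uniform signs. Let $U$ consist of the $j$ for which the cell of $f(j)$ has two positive endpoints. Define $V$ likewise with two negative endpoints. Values of $f$ on $U$ and on $V$ differ by at least $u/2$, so Lemma 1 gives $|\sigma(U)\cap V|\le64\alpha\Lambda^2|\sigma|/u^2$.

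If $|f(\sigma(j))-f(j)|\ge u$, the two cells have four distinct endpoints. Then $j\in U$ and $\sigma(j)\in V$ with probability $1/16$. Taking expectations, there are at most $B|\sigma|/u^2$ such $j$. Integrating over $u>\lambda$ gives (6). ∎

Let $\mathcal V$ be the set of vectors in $[-1,1]^n$ that have sum zero and are supported in a single group. Let $K$ be its convex hull, and put $\|h\|_{\mathcal G}=\max_{b\in K}\langle b,h\rangle$. For every move $\tau$,
$$\sum_j|h(j)-h(\tau(j))|\le2\|h\|_{\mathcal G}.\tag{7}$$
Indeed, if $\epsilon_j$ is the sign of $h(j)-h(\tau(j))$, the left side equals $2\langle v,h\rangle$ for $v=(\epsilon-\epsilon\circ\tau^{-1})/2\in\mathcal V$.

**Lemma 3** (Scheduling). *Let $b\in K$, let $N$ be a positive integer, and put $M=2\ln(4Nn^{3/2})$. There are groups $H_1,\dots,H_N$ and zero-sum vectors $u_t$ supported in $H_t$ such that $e_T=\sum_{t\le T}(u_t-b)$ satisfies $\|e_T\|_\infty\le M$ for all $T\le N$.*

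*Proof.* Draw i.i.d. pairs $(H_t,v_t)$ such that $v_t\in\mathcal V$ is supported in the group $H_t$ and $\mathbb Ev_t=b$. Let $A_t$ be the symmetric matrix that replaces the coordinates in $H_t$ by their average and fixes the others. Starting from $e_0=0$, define
$$u_t=(A_t-I)e_{t-1}+v_t,\qquad\text{so that}\qquad e_t=A_te_{t-1}+v_t-b .$$
Each $u_t$ has sum zero and is supported in $H_t$.

Fix $T$ and $j$. Let $p_T$ be the point mass at $j$, and let $p_{t-1}=A_tp_t$. Each $p_t$ is a probability vector determined by the draws after time $t$. Unrolling the recursion gives
$$e_T(j)=\sum_{t\le T}\big(Y_t-\langle p_t,b\rangle\big),\qquad Y_t=\langle p_t,v_t\rangle\in[-1,1].$$
Since $A_tv_t=0$, we have $Y_t=\langle p_t-p_{t-1},v_t\rangle$. Writing $\mathrm{Ent}$ for Shannon entropy,
$$Y_t^2\le\|p_t-p_{t-1}\|_1^2\le2\,\mathrm{KL}(p_t\|p_{t-1})=2\big(\mathrm{Ent}(p_{t-1})-\mathrm{Ent}(p_t)\big).$$
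The equality holds because $p_{t-1}$ is constant on $H_t$, has the same mass there as $p_t$, and equals $p_t$ elsewhere. Hence $\sum_tY_t^2\le2\ln n$ for every outcome.

For $|y|\le1/2$ we have $e^{y-y^2}\le1+y$. So, conditionally on the draws after time $t$,
$$\mathbb E\,e^{\pm Y_t/2-Y_t^2/4}\le1\pm\langle p_t,b\rangle/2\le e^{\pm\langle p_t,b\rangle/2}.$$
Integrating out the draws in the order $t=1,\dots,T$ gives
$$\mathbb E\exp\Big(\pm\tfrac12e_T(j)-\tfrac14\sum_tY_t^2\Big)\le1,\qquad\text{and hence}\qquad \mathbb Ee^{\pm e_T(j)/2}\le\sqrt n .$$
By Markov's inequality and a union bound, some $|e_T(j)|$ exceeds $M$ with probability at most $2Nn^{3/2}e^{-M/2}=1/2$. ∎

**Lemma 4** (Approximation). *Suppose $f$ satisfies (6) and $\|f\|_\infty\le\sqrt n$. Then some $h\in\mathbb R^n$ has $\|h-f\|_\infty\le1/40$ and $\|h\|_{\mathcal G}=O\big((B+1/n)\ln^3n\big)$.*

*Proof.* Put $\gamma=1/40$. By the minimax theorem,
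$$\min_{\|h-f\|_\infty\le\gamma}\|h\|_{\mathcal G}=\max_{b\in K}\big(\langle b,f\rangle-\gamma\|b\|_1\big).\tag{8}$$
Fix $b\in K$. Let $N$ be the power of two in $[n^3,2n^3)$, and let $J=1+\log_2N$. Take $M,H_t,u_t,e_t$ from Lemma 3, and set $W=2(M+1)$.

*Step 1: a fractional plan.* A *plan* consists of vectors $x_0,\dots,x_N$ and $x'_1,\dots,x'_N$ in $[0,1]^n$ such that $x'_t-x_{t-1}$ has sum zero and is supported in $H_t$. Its value is
$$\Phi=\sum_{t=1}^N\Big(\langle f,x'_t-x_{t-1}\rangle-\gamma\|x_t-x'_t\|_1\Big).$$
Take $x_t=\frac12\mathbf 1+e_t/W$ and $x'_t=x_t+b/W$. These lie in $[0,1]^n$, and $x'_t-x_{t-1}=u_t/W$, so they form a plan. Since $\sum_tu_t=Nb+e_N$ and $|\langle f,e_N\rangle|\le Mn^{3/2}$, its value satisfies
$$\Phi\ge\frac NW\big(\langle b,f\rangle-\gamma\|b\|_1\big)-\frac{n^{3/2}}2.\tag{9}$$

*Step 2: an integral plan.* We express the maximization of $\Phi$ as a circulation problem with unit capacities. For each $t$, create one node for $H_t$ and one for each $j\notin H_t$. An arc carrying $x_{t-1}(j)$ enters the node containing $j$, with profit $-f(j)$ per unit. An arc carrying $x'_t(j)$ leaves it, with profit $f(j)$ per unit.

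The latter arc ends at a new node $(t,j)$, where the arc carrying $x_t(j)$ starts. Join $(t,j)$ to a ground node by one arc in each direction, both of profit $-\gamma$. The arcs carrying $x_0$ start at the ground. Those carrying $x_N$ end there and have profit zero.

Plans are exactly the restrictions of circulations to the $x$ and $x'$ arcs, and $\Phi$ is the largest profit of a circulation extending the plan. A circulation problem with integer capacities has an integer optimum [Sch03]. So some $\{0,1\}$-valued plan also satisfies (9).

*Step 3: chaining.* In this plan, choose a move $\tau_t$ supported in $H_t$ that maps the support of $x_{t-1}$ onto that of $x'_t$. Let $\sigma_t=\tau_t\cdots\tau_1$. Call token $j$ *marked* at step $t$ if $x_{t-1}(\sigma_{t-1}(j))=1$, or equivalently $x'_t(\sigma_t(j))=1$. For an interval of steps $I=(a,a']$, write
$$F_j(I)=f(\sigma_{a'}(j))-f(\sigma_a(j)).$$

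A *run* is a pair $(j,I)$ where $I$ is a maximal interval on which $j$ is marked. The inner products in $\Phi$ sum to the total of $F_j(I)$ over all runs. For $t<N$, the term $\|x_t-x'_t\|_1$ counts the tokens whose marking changes between steps $t$ and $t+1$. Every run has two ends, and at most $2n$ ends lie at time $0$ or $N$. Therefore
$$\Phi\le2\gamma n+\sum_{\text{runs }(j,I)}\big(F_j(I)-2\gamma\big).$$

Each run splits into at most $2J$ dyadic intervals, and the runs of one token are disjoint. For $I=(a,a']$ we have $|\sigma_{a'}\sigma_a^{-1}|\le|I|$. Applying (6) with $\lambda=\gamma/J$ to each dyadic interval gives
$$\Phi\le2\gamma n+\sum_{I\text{ dyadic}}\sum_j\big(|F_j(I)|-\gamma/J\big)_+\le2\gamma n+\frac{BJ}\gamma\sum_{I\text{ dyadic}}|I|=2\gamma n+\frac{BNJ^2}\gamma .$$

Since $2\gamma n+n^{3/2}/2\le n^2\le N/n$, comparison with (9) yields
$$\langle b,f\rangle-\gamma\|b\|_1\le W\big(BJ^2/\gamma+1/n\big).$$
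Both $W$ and $J$ are $O(\ln n)$, so the lemma follows from (8). ∎

**Proof of Theorem 4.1.** Suppose first that $\alpha<1/(10n)$. Let $\rho(i,j)$ be $0$ if $i=j$ or a chain of overlapping groups joins $i$ to $j$, and $1$ otherwise. Then $\Delta(\rho)=0$, and (4) gives $\mathrm{TV}(P_i,P_j)\le n\alpha<1/10$ whenever $\rho(i,j)=0$.

Now let $\alpha\ge1/(10n)$. For uniform $g\in\{-1,1\}^n$, define $f_g(j)=\langle g,\sqrt{P_j}\rangle$, so that $\|f_g\|_\infty\le\sqrt n$. Let $\Lambda_g$ be the Lipschitz constant of $f_g$ with respect to $\mathrm{Hel}$. Hoeffding's inequality and a union bound give $\Pr[\Lambda_g\ge u]\le n^2e^{-u^2/2}$. Hence $\mathbb E\Lambda_g^2\le4\ln n+2$.

Apply Lemmas 2 and 4 to $f_g$ to obtain $h_g$, and define the pseudometric
$$\rho(i,j)=2\,\mathbb E_g|h_g(i)-h_g(j)| .$$
Khintchine's inequality states that $\mathbb E|\langle g,x\rangle|\ge\|x\|_2/\sqrt3$. Since $\|h_g-f_g\|_\infty\le1/40$, it gives
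$$\rho(i,j)\ge\mathrm{Hel}(i,j)-\tfrac1{10}\ge\mathrm{TV}(P_i,P_j)-\tfrac1{10}.$$
Finally, by (7) and $1/n\le10\alpha$,
$$\Delta(\rho)\le4\,\mathbb E\|h_g\|_{\mathcal G}=O\big((\alpha\,\mathbb E\Lambda_g^2+1/n)\ln^3n\big)=O(\alpha\ln^4n).\qquad∎$$

### A.3 Proof of Thm. 4.2

Let $Q_j$ be the law of $X_j$. By the triangle inequality, replacing $j$ by $i$ changes each weight, and also the normalizing sum, by a factor of at most $e^{\theta\rho(i,j)}$. So $Q_j\ge e^{-2\theta\rho(i,j)}Q_i$. For the product law $Q$ and any move $\tau$,
$$Q(x\circ\tau)=\prod_jQ_j(x_{\tau(j)})\ge e^{-2\theta\Delta(\rho)}\prod_jQ_{\tau(j)}(x_{\tau(j)})=e^{-\alpha}Q(x).$$

Let $\mathsf S$ be the solver and $\nu$ the uniform order. On tags $x$, Step 2 returns $\mathsf S(x\circ\nu)\nu^{-1}$. Call its law $\kappa(\cdot\mid x)$. Substituting $\nu'=\tau\nu$ shows that $\kappa(\pi\tau\mid x\circ\tau)=\kappa(\pi\mid x)$. Hence
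$$\mu(\pi\tau)=\sum_xQ(x\circ\tau)\,\kappa(\pi\mid x)\ge e^{-\alpha}\mu(\pi),$$
which is (1). ∎

### A.4 Proof of Thm. 4.3 and Cor. 4.4

**Privacy and running time.** Privacy follows from Thm. 4.2 and (3). By duality for the assignment problem, $\Delta(\rho)\le\alpha/(2\theta)$ holds exactly when each group $G$ admits reals $(a_j,a'_j)_{j\in G}$ with
$$a_i+a'_j\ge\rho(i,j)\quad(i,j\in G),\qquad\sum_{j\in G}(a_j+a'_j)\le\alpha/(2\theta).$$
So (3) is a linear program with $O(n^2)$ variables and $O(n^3)$ constraints. It is feasible with $\rho=0$ and large $c$. The remaining work is sampling $n$ tags and solving one assignment problem.

**Rounding.** Let $(c,\rho)$ be optimal, with value $\mathrm{LP}_p$. Each tag distribution has normalizing sum at least $1$. So with probability at least $1-n^2e^{-\theta/10}\ge1-\delta$, every tag satisfies $\rho(j,X_j)\le1/10$.

On this event the identity has cost zero, so $\pi$ does too. Then $\rho(j,\pi(j))\le1/5$ for every $j$, and (3) gives $d(j,\pi(j))\le\frac54(c_j+c_{\pi(j)})$. Thus, with probability at least $1-\delta$,
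$$\big\|\big(d(j,\pi(j))\big)_j\big\|_p\le\tfrac52\,\mathrm{LP}_p.\tag{10}$$
It remains to exhibit feasible solutions of (3). Set $q=\lceil5C_0\theta\ln^4n\rceil$.

**Part (a).** Let $\rho_0$ be given by Thm. 4.1 for the competing shuffler. If $d(i,j)>2s$, the balls of radius $s$ around $i$ and $j$ are disjoint. Then $\mathrm{TV}(P_i,P_j)\ge1/2$, so $\rho_0(i,j)\ge2/5$.

Join any two owners who share a group by an edge of length $\rho_0$. Let $\rho_1$ be the shortest-path distance, infinite between components. Put $\rho=\min\{1,5\rho_1/(2q)\}$. This is a pseudometric. As $\rho_1\le\rho_0$ on edges,
$$\Delta(\rho)\le5\Delta(\rho_0)/(2q)\le\alpha/(2\theta).$$

Suppose $d(i,j)>q(2s+R)$, and follow any path from $i$ to $j$. End a piece whenever the $d$-distance from the start of that piece first exceeds $2s$. Each completed piece has endpoints at $d$-distance in $(2s,2s+R]$, and an unfinished piece has endpoints at distance at most $2s$. So at least $q$ pieces are completed, each of $\rho_0$-length at least $2/5$. Hence $\rho(i,j)=1$.

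It follows that $\rho$ and $c_j=q(2s+R)/2$ are feasible. Now (10) gives the first claim.

For the second claim, take $s=\mathrm{rad}_\delta(\mu)$, which qualifies because $\delta\le1/4$. If $R>2s$, two members $i,j$ of a group have disjoint balls of radius $s$. By (4), report $i$ then lands in the ball of $j$ with probability at least $\frac34e^{-\alpha}>\delta$, a contradiction. So $R\le2s$, and $\frac54q(2s+R)\le5qs$.

**Part (b).** For any $s>2\theta\Delta(d)/\alpha$, take $\rho=d/s$ and $c_j=s/8$. This is feasible because $x(1-x/s)\le s/4$ for all $x$. By (10), $\mathrm{rad}_\delta(\mu_\infty)\le\frac58\theta\Delta(d)/\alpha$. Now use $\theta\le11\ln(n^2/\delta)$.

**Part (c).** Let $\rho_0$ be given by Thm. 4.1 for the $(\alpha/q,\mathcal G)$-private shuffler $\mu$. Then $\Delta(\rho_0)\le\alpha/(5\theta)$, and (5) gives
$$\bar d_i+\bar d_j\ge d(i,j)\big(\tfrac9{10}-\rho_0(i,j)\big).$$
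So $c=\frac{10}9\bar d$ and $\rho=\frac{10}9\rho_0$ are feasible. By (10), $\mathrm{tot}(\pi)\le\frac{25}9\mathbb E_\mu[\mathrm{tot}]$ with probability at least $1-\delta$. ∎

**Corollary 4.4.** Here $\mathrm{tot}(\pi)=2|S\setminus\pi(S)|$. The competing shuffler has $\mathbb E|S\setminus\pi(S)|\le(\beta+\delta')|S|$. Apply part (c). ∎

### A.5 Proof of Thm. 5.1

Label slots by their ranks. Exchanging the contents of two consecutive slots changes $\mathrm{inv}$ by one, so $P_j(x')\ge e^{-\theta|x-x'|}P_j(x)$. At least $\min\{n,1/\theta\}$ ranks lie within $1/\theta$ of $x$. Summing over them gives
$$P_j(x)\le e\max\{1/n,\theta\}.\tag{11}$$

*Road.* The town lies in one group, so $\omega=\Omega(\sqrt n)$, and (2) gives $\theta=O(1/n)$. A ball of radius $s$ contains at most $\lceil\sqrt n\,\rceil+2s+1$ slots. By (11), it has probability at most $1/2$ for some $s=\Omega(n)$.

*Grid.* The owners of ranks $1$ and $n$ are joined by fewer than $m$ steps, each within a group. So $\omega\ge(n-1)/m=\Omega(m^{D-1})$, which is $\Omega(\sqrt n)$ as $D\ge2$. Again (2) gives $\theta=O(1/n)$. A ball of radius $s$ has at most $(2s+1)^D$ slots, so (11) gives the bound $\Omega(m)$.

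For an arbitrary private calibration, consider the transposition of two group members at rank distance $\omega$. It has $2\omega-1$ inversions, so (1) at the identity forces $\theta\le\alpha/\omega=O(m^{1-D})$. Then (11) gives $\Omega(m^{1-1/D})$.

*Upper bound.* On Grid, $\Delta(d)\le kR=O(1)$. On Road, the distances from the members of a group to its leftmost point sum to at most $3$, so $\Delta(d)\le6$. Apply Thm. 4.3(b). ∎

### A.6 Proof of Thm. 5.2

**Upper bound.** Every shuffler has displacement at most $m$. For the $\ell_1$ distance $\rho$, we have $\Delta(\rho)\le2rD(2r+1)^D$. So Alg. 1 is private with $\theta=\alpha/(4rD(2r+1)^D)$.

The coordinates of a tag are independent. Given that a coordinate moves in a specified direction, its displacement minus one is a truncated geometric variable of mean at most $1/\theta$. Hence $\mathbb E\rho(j,X_j)\le D(1+1/\theta)$. The matching costs no more than the identity, so
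$$\mathrm{tot}(\pi)\le\sum_j\big(\rho(j,X_j)+\rho(X_j,\pi(j))\big)\le2\sum_j\rho(j,X_j).$$
This has expectation $O(nr^{D+1}/\alpha)$.

**Lower bound.** Let $\mu$ be private, and let $L=\lfloor\min\{m,r^{D+1}/\alpha\}\rfloor$, so that $r\le L\le m$. Cut the first axis into intervals of between $L$ and $2L-1$ points. Cut every other axis into intervals of between $r$ and $2r-1$ points. This gives at most $n/(Lr^{D-1})$ boxes. A *segment* is the intersection of a box with a line parallel to the first axis. Let $\Gamma$ be the group of permutations that preserve every segment.

We first bound the number of moves needed for $\sigma\in\Gamma$. Cut a box along the first axis into $a\le3L/r$ slabs of thickness $r$, the last possibly thinner. Any slab, or pair of adjacent slabs, lies within a group. One sweep over the adjacent pairs carries all tokens destined for the last slab to their final positions, in all segments of the box at once. They fit at every stage because the last slab is the thinnest. Repeating on the remaining slabs uses at most $a^2$ moves in all. Therefore
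$$|\sigma|\le(3L/r)^2\cdot n/(Lr^{D-1})\le9n/\alpha .$$

By (1), the conditional law of $\mu$ on any coset $\pi\Gamma$ is thus at most $e^{9n}$ times the uniform law. Under the uniform law, the segments are mapped by independent uniform bijections onto fixed sets of slots. For $s\ge1$, any segment $I$ and any slot $x$, we have $\sum_{j\in I}e^{-d(j,x)/s}\le1+2s\le3s$. So under the uniform law
$$\mathbb E\exp\Big(-\sum_{j\in I}d(j,\pi(j))/s\Big)\le\frac{(3s)^{|I|}}{|I|!}\le\Big(\frac{3es}L\Big)^{|I|}.$$
Multiplying over segments and using Markov's inequality gives
$$\Pr_\mu[\mathrm{tot}(\pi)\le ns]\le(3e^{11}s/L)^n .$$
If $L\ge6e^{11}$, take $s=L/(6e^{11})$. The probability is then at most $1/2$, so $\mathbb E_\mu[\mathrm{tot}]=\Omega(nL)$.

If $L<6e^{11}$, then $r$ and $\alpha\le r^D$ are bounded in terms of $D$. By (4) and (5), adjacent grid points satisfy $\bar d_i+\bar d_j\ge e^{-\alpha}$. The grid contains at least $n/3$ disjoint adjacent pairs, so again $\mathbb E_\mu[\mathrm{tot}]=\Omega(nL)$. ∎
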